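\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stage-independent convergence of monolithic multigrid for implicit Runge--Kutta discretizations of symmetric parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirby showed that monolithic multigrid for an implicit Runge--Kutta system converges exactly when it converges for certain single-stage problems with complex time steps. We show that, for symmetric problems, information about real time steps suffices. We assume a positive definite mass form, a positive semidefinite stiffness form, an additive Schwarz smoother with overlap constant $N$ and damping $\omega<1/N$, and a Butcher matrix that is accretive in some inner product, as for all Gauss--Legendre and RadauIIA methods. If the two-grid method with one smoothing step has convergence factor at most $\delta<1$ for backward Euler with every step size, then the monolithic method has convergence factor at most $(1-(1-N\omega)(1-\delta))^{1/2}$. The threshold $1/N$ is sharp. We also bound the error in a weighted energy norm with an absolute constant, so that neither the number of stages nor the eigenvectors of the Butcher matrix enter. Under standard multilevel hypotheses for real time steps, we obtain stage-independent bounds for the W-cycle with sufficiently many smoothing steps and for the V-cycle with one sufficiently damped pre- and post-smoothing step. The results apply to the heat equation and to eddy current diffusion on convex polyhedra.
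\end{abstract}

\section{Introduction}
High-order finite elements for evolution equations call for time integrators of matching accuracy. Fully implicit Runge--Kutta families such as Gauss--Legendre and RadauIIA supply arbitrary order, high stage order and strong stability~\cite{HW}. Their cost lies in an algebraic system that couples all $s$ stages, so one wants solvers whose convergence depends neither on the mesh and the time step nor on $s$.

One line of work builds block preconditioners out of single-stage solvers. Examples include~\cite{MNS,Rana,Southworth} and, for Stokes flow, the recent field-of-values analysis in~\cite{HLR}. For a symmetrized form of discontinuous Galerkin time stepping, Smears~\cite{Smears} obtains a bound independent of the degree in time.

\emph{Monolithic} multigrid instead relaxes all stages together on small spatial patches. It goes back to Van lent and Vandewalle~\cite{VV}, was extended to $H(\mathrm{curl})$ in~\cite{BVV}, and performs well on demanding flow problems~\cite{AMF,AK}. Its general theory is due to Kirby~\cite{Kirby}, who diagonalizes the Butcher matrix $A$ and proves that the iteration matrix satisfies
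\begin{equation}\label{eq:kirby}
\rho(\mathbf T)=\max_{\lambda\in\operatorname{spec}A}\rho\big(T(\lambda\Delta t)\big),
\end{equation}
where $T(z)$ is the single-stage iteration matrix with time step $z$. Kirby points out two limitations. The steps $\lambda\Delta t$ are complex, and convergence for such steps is left open. Also, norm estimates derived from the diagonalization contain the condition number of the eigenvector matrix of $A$, which is observed to grow exponentially in $s$.

Complex time steps have been studied in related settings. They appear in the Laplace transform analysis of multigrid waveform relaxation~\cite{LO,JV}, where rates for model problems come from Fourier analysis; see also~\cite{HL}. Takacs and Zulehner~\cite{TZ} prove W-cycle convergence with collective Richardson smoothing for an optimal control system, which amounts to an imaginary time step. Tu, Zeng and Zhang~\cite{TZZ} analyze BDDC for complex shifts when the subdomains are small enough. Closest in aim to our work is Notay~\cite{Notay}, who bounds space-time multigrid with spatial coarsening in terms of the stationary method. We know of no earlier convergence bound for monolithic multigrid on general meshes that is independent of $s$.

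Here we remove both limitations of~\eqref{eq:kirby} for symmetric problems, additive Schwarz smoothers and accretive Butcher matrices. Let $N$ be the overlap constant of the smoother and $\omega<1/N$ its damping. Let $\delta<1$ bound the two-grid convergence factor for backward Euler, with one smoothing step, over all step sizes. Our main result, Theorem~\ref{thm:main}, states that
\[
\rho(\mathbf T)\le q:=\sqrt{1-(1-N\omega)(1-\delta)},\qquad \tn{\mathbf T^n}\le 19\,n\,q^{n-1},
\]
where $\tn{\cdot}$ is the energy norm~\eqref{eq:norm}. The theorem uses no mesh, no elliptic regularity and no diagonalization of $A$. Its proof attaches to each error vector its own \emph{real} time step, at which the backward Euler estimate is invoked. The passage to the stage-coupled norm uses von Neumann's inequality, a familiar tool in the stability theory of time integrators~\cite{Nevanlinna,HW}.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:2grid} contains the two-grid theorem, examples showing its sharpness, and a smoothing property for imaginary time steps. Section~\ref{sec:mg} treats the W-cycle with enough smoothing and the V-cycle with enough damping. It also extends the W-cycle result to stiffness matrices that vary slightly between stages. Section~\ref{sec:apps} verifies the hypotheses for model problems, and Section~\ref{sec:conc} records what remains open.

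\section{Problem setting}\label{sec:setting}
Let $V_h$ be a real finite-dimensional space, and consider the evolution equation
\[
m(u_t,v)+a(u,v)=F(t;v),\qquad v\in V_h.
\]
Throughout, $m$ is symmetric positive definite and $a\neq0$ is symmetric positive semidefinite. Their matrices are $M$ and $K$. A step of size $\Delta t$ of a Runge--Kutta method with Butcher matrix $A\in\mathbb R^{s\times s}$ requires solving a system with the matrix
\begin{equation}\label{eq:B}
\mathbf B=I\otimes M+\Delta t\,A\otimes K .
\end{equation}

\begin{definition}
The matrix $A$ is \emph{accretive} if there is a symmetric positive definite $G$ such that $GA+A^TG$ is positive semidefinite.
\end{definition}

By Lyapunov's theorem, this means that the eigenvalues of $A$ lie in the closed right half-plane and that those on the imaginary axis are semisimple. For an algebraically stable method with positive weights, $G$ may be taken as the diagonal matrix of the weights. This covers the Gauss--Legendre, RadauIA, RadauIIA and LobattoIIIC methods with any number of stages~\cite[Section~IV.12]{HW}.

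An accretive matrix has a principal square root $A^{1/2}=\lim_{\epsilon\downarrow0}(A+\epsilon I)^{1/2}$. We measure stage vectors by
\begin{equation}\label{eq:norm}
\tn{\mathbf k}^2=\|\mathbf k\|_{G\otimes M}^2+\Delta t\,\|(A^{1/2}\otimes I)\mathbf k\|_{G\otimes K}^2,
\qquad \|\mathbf k\|_X^2:=\mathbf k^*X\mathbf k .
\end{equation}
For backward Euler this is the usual energy norm. Section~\ref{sec:butcher} compares it with the norm that omits $A^{1/2}$.

For the analysis we complexify all spaces and extend the forms to be linear in the first argument and antilinear in the second. We write $|v|_m^2=m(v,v)$, $|v|_a^2=a(v,v)$, and
\[
b_z=m+za,\qquad B_z=M+zK,\qquad \|v\|_\tau^2=|v|_m^2+\tau|v|_a^2\quad(\tau>0).
\]
If $z=\tau \ee^{\ii\theta}$ with $|\theta|<\pi$, then $\re\big(\ee^{-\ii\theta/2}b_z(v,v)\big)=\cos(\theta/2)\|v\|_\tau^2$. Hence
\begin{equation}\label{eq:sector}
|b_z(v,v)|\ge\cos(\theta/2)\|v\|_\tau^2,\qquad |b_z(u,v)|\le\|u\|_\tau\|v\|_\tau .
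\end{equation}
Operator norms carry the same symbols as the vector norms that induce them.

\section{Monolithic two-grid methods}\label{sec:2grid}
\subsection{Method formulation}
Let $V_H\subsetneq V_h$ be a coarse space and $U_1,\dots,U_{n_S}\subset V_h$ patch spaces, all of them real. Put $\tilde V=\prod_pU_p$, and define $J:\tilde V\to V_h$ by $Jy=\sum_py_p$. Forms and norms extend to $\tilde V$ by summation over the components; for example, $m(y,y')=\sum_pm(y_p,y_p')$. An \emph{overlap constant} is a number $N\ge1$ such that
\begin{equation}\label{eq:overlap}
|Jy|_m^2\le N|y|_m^2,\qquad |Jy|_a^2\le N|y|_a^2\qquad(y\in\tilde V).
\end{equation}
For finite elements, one can take the largest number of patches that share a cell.

The patch solves $Y(z):V_h\to\tilde V$ and the coarse solve $\Pi(z):V_h\to V_H$ are defined by
\begin{equation}\label{eq:YPi}
b_z(Y(z)x,y)=b_z(x,Jy)\quad(y\in\tilde V),\qquad b_z(\Pi(z)x,v)=b_z(x,v)\quad(v\in V_H).
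\end{equation}
The additive Schwarz smoother with damping $\omega>0$ and the two-grid method with one smoothing step have the iteration matrices
\[
S(z)=I-\omega JY(z),\qquad T(z)=(I-\Pi(z))S(z).
\]
These are rational functions of $z$ with real coefficients. Their poles lie on the open negative real axis.

For a matrix function $F(z)=\sum_jf_j(z)F_j$ and an $s\times s$ matrix $Z$, put $F(Z)=\sum_jf_j(Z)\otimes F_j$. This substitution respects sums, products and inverses. For $Z=\Delta tA$ it turns $B_z$ into $\mathbf B$, and it acts in the same way on the patch and coarse matrices. Therefore
\[
\mathbf S=S(\Delta tA),\qquad \boldsymbol\Pi=\Pi(\Delta tA),\qquad \mathbf T=T(\Delta tA)
\]
are the stage-coupled Schwarz smoother, coarse solve and two-grid iteration of~\cite{Kirby}. A Schur decomposition of $A$ gives~\eqref{eq:kirby}, whether or not $A$ is diagonalizable.

We will mostly work on the imaginary axis. \emph{When arguments and subscripts are omitted, $\tau>0$ is fixed, $z=\ii\tau$, $b=b_{\ii\tau}$ and $\|\cdot\|=\|\cdot\|_\tau$.} From \eqref{eq:sector}--\eqref{eq:YPi} we have
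\begin{equation}\label{eq:basic}
\|J\|\le\sqrt N,\qquad\|Y\|\le\sqrt{2N},\qquad\|\Pi\|\le\sqrt2,\qquad\|I-\Pi\|\le\sqrt2 .
\end{equation}
The last bound uses $b(e,e)=b(e,x)$ for $e=(I-\Pi)x$.

\subsection{Analysis}
We first replace diagonalization by the matrix-valued von Neumann inequality~\cite{Nevanlinna,Paulsen}. In half-plane form it reads as follows. If $GZ+Z^*G$ is positive definite and $\Phi$ is a bounded holomorphic matrix function on $\re z>0$, then the norm of $\Phi(Z)$ induced by $\|\cdot\|_{G\otimes I}$ is at most $\sup_{\re z>0}\|\Phi(z)\|_{\ell^2}$.

\begin{proposition}\label{prop:transfer}
Let $A$ be accretive. Let $F$ be a rational function with real coefficients and no poles in $\re z\ge0$, whose values are linear maps between two spaces that each carry forms $m$ and $a$. Then
\[
\tn{F(\Delta tA)}\le\sqrt2\,\sup_{\tau>0}\|F(\ii\tau)\|_\tau .
\]
\end{proposition}
\begin{proof}
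Call the supremum $\Theta$, and assume it is finite. The norm $\|\cdot\|_{|z|}$ varies with $z$, so we express it through a holomorphic weight. On each of the two spaces, let
\[
\Psi(z)=\begin{bmatrix}M^{1/2}\\ z^{1/2}K^{1/2}\end{bmatrix},\qquad\text{so that}\qquad
\Psi(z)^T\Psi(z)=B_z,\qquad\|\Psi(z)x\|_{\ell^2}=\|x\|_{|z|}.
\]
If $\re z\ge0$ and $x=B_z^{-1}\Psi(z)^Tg$, then \eqref{eq:sector} gives
\[
\|x\|_{|z|}^2\le\sqrt2\,|x^*\Psi(z)^Tg|\le\sqrt2\,\|x\|_{|z|}\|g\|_{\ell^2}.
\]
So $\Phi(z)=\Psi(z)F(z)B_z^{-1}\Psi(z)^T$ has norm at most $\sqrt2\Theta$ on the positive imaginary axis, and by conjugation and continuity on the whole axis. It is holomorphic in the open half-plane, continuous on its closure, and of polynomial growth. By the Phragm\'en--Lindel\"of principle the bound holds in the whole half-plane.

Now put $Z=\Delta tA+\epsilon I$ with $\epsilon>0$. Since $\Psi F=\Phi\Psi$, von Neumann's inequality gives
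\[
\|\Psi(Z)F(Z)\mathbf k\|_{G\otimes I}\le\sqrt2\,\Theta\,\|\Psi(Z)\mathbf k\|_{G\otimes I}.
\]
Let $\epsilon\to0$ and note that $\|\Psi(\Delta tA)\mathbf k\|_{G\otimes I}=\tn{\mathbf k}$.
\end{proof}

Our only input from backward Euler is the number
\[
\delta=\sup_{\tau>0}\rho(T(\tau)).
\]
We use it through the classical link between two-grid convergence and stable splittings; see, for example,~\cite{FVZ,Xu}.

\begin{lemma}\label{lem:real}
Let $N\omega\le1$ and $C_0>0$. Then $\delta\le1-\omega/C_0$ if and only if, for every $\tau>0$ and $x\in V_h$, there is a $y\in\tilde V$ with $x-Jy\in V_H$ and $\|y\|_\tau^2\le C_0\|x\|_\tau^2$.
\end{lemma}
\begin{proof}
In the inner product $b_\tau$, the map $Y(\tau)$ is the adjoint of $J$, and $Q=I-\Pi(\tau)$ is an orthogonal projection. The operator $T(\tau)$ maps into the range of $Q$. There it equals $I-\omega(QJ)(QJ)^*$, which is positive semidefinite. So $\rho(T(\tau))\le1-\omega/C_0$ if and only if $(QJ)(QJ)^*\ge C_0^{-1}$ on that range. This holds if and only if $QJ$ has a right inverse there of norm at most $C_0^{1/2}$.
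\end{proof}

The next lemma selects the real time step that belongs to a given vector.

\begin{lemma}\label{lem:match}
Let $\|x\|=1$ and $|x|_a>0$. Define
\[
\sigma=\frac{|x|_m^2}{|x|_a^2},\qquad [u]^2=\re\frac{b(u,u)}{b(x,x)},
\]
where $u$ lies in $V_h$ or in a product of its subspaces. Then $[\,\cdot\,]$ is a norm,
\begin{equation}\label{eq:bracket}
[x]=1,\qquad|x|_m|u|_m\le[u]\le\sqrt2\,\|u\|,\qquad[Jy]^2\le N[y]^2,
\end{equation}
and
\begin{equation}\label{eq:match}
\frac{\max\{|b(u,v)|,|b(v,u)|\}}{|b(x,x)|}\le\sqrt2\,[u]\,\frac{\|v\|_\sigma}{\|x\|_\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\alpha=|x|_m^2$ and $\beta=\tau|x|_a^2$. Then $\alpha+\beta=1$, $b(x,x)=\alpha+\ii\beta$, and
\[
[u]^2=\frac{\alpha|u|_m^2+\beta\tau|u|_a^2}{\alpha^2+\beta^2},\qquad \tfrac12\le\alpha^2+\beta^2\le1 .
\]
This gives \eqref{eq:bracket}. Both $|b(u,v)|$ and $|b(v,u)|$ are at most
\[
|u|_m|v|_m+\tau|u|_a|v|_a\le\big(\alpha|u|_m^2+\beta\tau|u|_a^2\big)^{1/2}\Big(\frac{|v|_m^2}{\alpha}+\frac{\tau|v|_a^2}{\beta}\Big)^{1/2}=|b(x,x)|\,[u]\,\frac{\|v\|_\sigma}{\sqrt\alpha}.
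\]
Since $\|x\|_\sigma^2=2\alpha$, we obtain \eqref{eq:match}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\omega<1$ and $\delta<1$, and put $q=\sqrt{1-(1-N\omega)(1-\delta)}$. For every $s$, every accretive $A\in\mathbb R^{s\times s}$ and every $\Delta t>0$, the monolithic two-grid iteration with one smoothing step satisfies
\[
\rho(\mathbf T)\le q,\qquad\tn{\mathbf T^n}\le19\,n\,q^{n-1}\quad(n\ge1).
\]
In particular,
\begin{equation}\label{eq:gap}
1-\rho(\mathbf T)\ge\tfrac12(1-N\omega)(1-\delta).
\end{equation}
\end{theorem}
\begin{proof}
We will show that, for every $\tau>0$,
\begin{equation}\label{eq:Tn}
\|T(\ii\tau)^n\|_\tau\le2\ee(1+\sqrt2)\,n\,q^{n-1}.
\end{equation}
Proposition~\ref{prop:transfer} then gives the norm bound, and the other claims follow from it.

Replacing $a$ by $a+\epsilon m$ preserves \eqref{eq:overlap} and replaces $T(z)$ by $T(z/(1+\epsilon z))$, so it does not increase $\delta$. As \eqref{eq:Tn} passes to the limit $\epsilon\to0$, we may assume that $a$ is definite.

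The operator $T$ maps $V_h$ into
\[
\mathcal N=\ker\Pi=\{x: b(x,v)=0\text{ for all }v\in V_H\}.
\]
Take $x\in\mathcal N$ with $\|x\|=1$, and use the notation of Lemma~\ref{lem:match}. Put
\[
y=Yx,\qquad w=\omega Jy,\qquad\mu=\frac{b(x,w)}{b(x,x)} .
\]
Since $Tx-(x-w)\in V_H$, we have $b(x,Tx)=(1-\mu)b(x,x)$. By \eqref{eq:YPi}, $b(x,w)=\omega b(y,y)$, and so $\re\mu=\omega[y]^2$. Applying \eqref{eq:match} with $u=w$ and $v=x$ gives
\begin{equation}\label{eq:upper}
|\mu|^2\le2[w]^2\le2N\omega^2[y]^2=2N\omega\re\mu .
\end{equation}
Next apply Lemma~\ref{lem:real} at the real time step $\sigma$. It provides $y'$ with $x-Jy'\in V_H$ and $\|y'\|_\sigma^2\le\frac{\omega}{1-\delta}\|x\|_\sigma^2$. Then $b(x,x)=b(x,Jy')=b(y,y')$, and \eqref{eq:match} gives
\begin{equation}\label{eq:lower}
1\le\frac{2\omega[y]^2}{1-\delta}=\frac{2\re\mu}{1-\delta}.
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, $|1-\mu|^2\le1-2(1-N\omega)\re\mu\le q^2$. Thus
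\[
|b(x,Tx)|\le q\,|b(x,x)|\qquad(x\in\mathcal N).
\]

For $|\lambda|>q$ and $x\in\mathcal N$, it follows from \eqref{eq:sector} that
\[
\|x\|\,\|(\lambda-T)x\|\ge|b(x,(\lambda-T)x)|\ge(|\lambda|-q)\|x\|^2/\sqrt2 .
\]
So the resolvent of $T|_{\mathcal N}$ has norm at most $\sqrt2/(|\lambda|-q)$. Cauchy's formula on the circle $|\lambda|=q(1+1/k)$ gives $\|(T|_{\mathcal N})^k\|\le\sqrt2\,\ee\,(k+1)q^k$ for $k\ge1$, and this is also true for $k=0$. Finally, $T^n=(T|_{\mathcal N})^{n-1}T$, and $\|T\|\le\sqrt2(1+\sqrt2)$ by \eqref{eq:basic}. This proves \eqref{eq:Tn}.
\end{proof}

Backward Euler is itself accretive. So, for $N\omega<1$, uniform convergence for backward Euler is both necessary and sufficient for uniform convergence over all accretive methods. For real time steps the natural damping range is $N\omega<2$. The next result shows that the restriction to half of that range is forced.

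\begin{proposition}\label{prop:sharp}
Within the class of problems considered here:
\begin{enumerate}
\item[(i)] For each value of $N\omega$ in $(1,2)$, there is an example with $\delta<1$, $A$ accretive and $\rho(\mathbf T)>1$.
\item[(ii)] If $A$ has an eigenvalue with negative real part, there are a problem and a time step for which $\delta<1$ and $\rho(\mathbf T)>1$ for every $\omega\in(0,1/N)$.
\item[(iii)] The factor $\frac12$ in \eqref{eq:gap} cannot be increased.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\zeta=(1-z)/(1+z)$. Then $\zeta^2$ ranges over $[0,1)$ for $z>0$, and $\zeta^2=-1$ for $z=\pm\ii$. The values $z=\pm\ii$ occur in \eqref{eq:kirby} for $\Delta t=1$ and the accretive matrix $A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

For $0<r<1$, take
\[
M=\begin{bmatrix}1&r\\r&1\end{bmatrix},\qquad K=\begin{bmatrix}1&-r\\-r&1\end{bmatrix},\qquad V_H=\spn\{e_1\},\qquad U_1=\spn\{e_2\},\qquad N=1 .
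\]
The eigenvalues of $T(z)$ are $0$ and $1-\omega+\omega r^2\zeta^2$, so $\delta<1$ for $0<\omega<2$. At $z=\ii$ the second eigenvalue is $1-\omega(1+r^2)$, which is below $-1$ if $\omega>1$ and $r$ is close to $1$. This proves (i). If $\re\lambda<0$ and $z=\lambda\Delta t$, then $\re\zeta^2=1-4\re z+O(|z|^2)>1$ for small $\Delta t$. Choosing $r$ with $r^2\re\zeta^2>1$ proves (ii).

For (iii), take $R>1$, $M=\diag(R,1,1)$, $K=\diag(1,R,1)$, $V_H=\spn\{e_1,e_2\}$ and $U_p=\spn\{e_p+e_3\}$ for $p=1,2$. Let $N=2$ and $\omega<1/2$. With $r=(R-1)/(R+3)$, the only nonzero eigenvalue of $T(z)$ is
\[
1-\frac{4\omega}{(R+3)(1-r^2\zeta^2)} .
\]
Hence $1-\delta=4\omega/(R+3)$ and $1-\rho(T(\pm\ii))=(1-\delta)/(1+r^2)$. Let $R\to\infty$ and $\omega\to0$.
\end{proof}

\subsection{A closer look at smoothers}
For the W-cycle we need the two-grid factor to become small as smoothing increases. On the imaginary axis we cannot rely on $S$ being a contraction. However, its powers grow at most logarithmically, for any choice of patches.

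\begin{proposition}\label{prop:smooth}
If $N\omega\le1$, then $\|S^\nu\|\le C\log(\nu+2)$ for all $\nu\ge0$ and $\tau>0$, with an absolute constant $C$. If $N\omega<1$, then also
\[
\|YS^\nu\|\le C'\nu^{-1/4}\log(\nu+2)\qquad(\nu\ge1),
\]
where $C'$ depends only on $N$ and $\omega$.
\end{proposition}
\begin{proof}
Given $x$, put $y=Yx$, $w=\omega Jy$ and $u=Sx=x-w$. By \eqref{eq:overlap}, the number
\[
b(u,w)=\omega b(y,y)-\omega^2b(Jy,Jy)
\]
lies in the closed first quadrant. For $|\zeta|<1$, let $\xi=1-\zeta$ and $f=(I-\zeta S)x=w+\xi u$. Define
\[
g=\ee^{-\ii\pi/4}\xi^{1/2}b(u,f)=\ee^{-\ii\pi/4}\Big(\xi^{1/2}b(u,w)+|\xi|\,\bar\xi^{1/2}|u|_m^2+\ii\,|\xi|\,\bar\xi^{1/2}\tau|u|_a^2\Big).
\]
Let $\psi=|\arg\xi|<\pi/2$. After the rotation, each of the three terms has argument at most $\pi/4+\psi/2$ in modulus. Since $\cos(\pi/4+\psi/2)\ge\frac12\cos\psi$, we find
\begin{equation}\label{eq:pos}
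\tfrac12|\xi|^{1/2}(\re\xi)\,\|u\|^2\le\re g\le|\xi|^{1/2}\|u\|\,\|f\| .
\end{equation}
In particular, $f=0$ implies $u=0$ and hence $x=0$. So $I-\zeta S$ is invertible for $|\zeta|<1$.

Now fix $f$ with $\|f\|=1$, and regard $u=\sum_{j\ge0}\zeta^jS^{j+1}f$ and $g$ as holomorphic functions of $\zeta$. By \eqref{eq:pos}, $\re g$ is a nonnegative harmonic function, and $\re g(\zeta)\le2(1-\zeta)^{-1/2}$ for $0\le\zeta<1$. Let $n\ge2$ and $r=1-1/n$. For $0<t\le1$, Poisson's formula gives
\[
\frac1{2\pi}\int_0^{2\pi}\frac{t(2-t)}{|\ee^{\ii\phi}-1+t|^2}\,\re g(r\ee^{\ii\phi})\,d\phi=\re g(r(1-t))\le2t^{-1/2}.
\]
Multiply by $t^{-1/2}$ and integrate over $1/(4n)\le t\le1$. The right side becomes $2\log(4n)$. On the left, $\xi=1-r\ee^{\ii\phi}$ satisfies $1/n\le\re\xi\le|\xi|\le2$, so the range of integration contains $[|\xi|/4,|\xi|/2]$. On that interval $|\ee^{\ii\phi}-1+t|\le\frac52|\xi|$, and so the integrated kernel is at least $\frac1{50}|\xi|^{-1/2}$. With \eqref{eq:pos} and Parseval's identity, we obtain
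\[
\sum_{j\ge0}r^{2j}\|S^{j+1}f\|^2=\frac1{2\pi}\int_0^{2\pi}\|u(r\ee^{\ii\phi})\|^2\,d\phi\le200\,n\log(4n).
\]
Since $r^{2j}\ge\ee^{-2}$ for $j<n$, it follows that $\sum_{j=1}^n\|S^jf\|^2\le Cn\log(4n)\|f\|^2$ for every $f$.

A standard duality argument (cf.~\cite{vC}) turns this average into a bound for a single power. The matrix $B_zS$ is complex symmetric, so $S$ is symmetric for the bilinear form $\langle u,v\rangle=b(u,\bar v)$. Therefore
\[
n\,|\langle S^{n+1}f,v\rangle|=\Big|\sum_{j=1}^n\langle S^jf,S^{n+1-j}v\rangle\Big|\le Cn\log(4n)\|f\|\,\|v\| .
\]
Taking $v=\overline{S^{n+1}f}$ and using \eqref{eq:sector} proves the first claim for $\nu\ge3$. For $\nu\le2$ it follows from \eqref{eq:basic}.

For the second claim we use Reusken's binomial argument~\cite{Reusken}. Put $c=N\omega<1$. Then $S=(1-c)I+c\hat S$, where $\hat S$ is the smoother with damping $1/N$. Let $p_j=\binom\nu jc^j(1-c)^{\nu-j}$, with $p_{-1}=p_{\nu+1}=0$. Then
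\[
(I-S)S^\nu=c\sum_{j=0}^{\nu+1}(p_j-p_{j-1})\hat S^j,\qquad\sum_j|p_j-p_{j-1}|=2\max_jp_j\le\frac{C}{\sqrt{\nu c(1-c)}} .
\]
Thus $\|(I-S)S^\nu\|\le C'\nu^{-1/2}\log(\nu+2)$. By \eqref{eq:sector} and \eqref{eq:YPi},
\[
\omega\|Yx\|^2\le\sqrt2\,|b(x,(I-S)x)|\le\sqrt2\,\|x\|\,\|(I-S)x\| .
\]
Replacing $x$ by $S^\nu x$ completes the proof.
\end{proof}

The matching hypothesis on the coarse space is a regularity and approximation assumption of the type used by Bramble and Pasciak~\cite{BP}. We impose it for real time steps only: for some $\eta\in(0,1]$,
\begin{equation}\label{eq:approx}
\|(I-\Pi(\tau))x\|_\tau\le C_A\|Y(\tau)x\|_\tau^\eta\,\|x\|_\tau^{1-\eta}\qquad(x\in V_h,\ \tau>0).
\end{equation}

\begin{proposition}\label{prop:approx}
If \eqref{eq:approx} holds, then for $z=\ii\tau$ and all $\tau>0$,
\[
\|(I-\Pi)x\|\le8\,C_A^{1/3}\|Yx\|^{\eta/3}\|x\|^{1-\eta/3}.
\]
\end{proposition}
\begin{proof}
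By rescaling $a$, we may take $\tau=1$. Define $x_z$ by $b_z(x_z,v)=b_\ii(x,v)$ for all $v\in V_h$, and let
\[
F(z)=\frac z{1+z}\,(I-\Pi(1))x_z .
\]
For $t>0$, put $\kappa_t=\min\{1,t\}$, so that $\|v\|_t^2\ge\kappa_t\|v\|_1^2$. We have $b_t(Y(t)x_t,y)=b_\ii(Y(\ii)x,y)$ for all $y\in\tilde V$. Hence
\[
\|x_t\|_t\le\kappa_t^{-1/2}\|x\|_1,\qquad\|Y(t)x_t\|_t\le\kappa_t^{-1/2}\|Y(\ii)x\|_1 .
\]
By best approximation, $\|(I-\Pi(1))x_t\|_1\le\kappa_t^{-1/2}\|(I-\Pi(t))x_t\|_t$. Since $t/(1+t)\le\kappa_t$, assumption \eqref{eq:approx} yields
\[
\|F(t)\|_1\le C_A\|Y(\ii)x\|_1^\eta\|x\|_1^{1-\eta}\qquad(t>0).
\]
In the sector $0\le\arg z\le3\pi/4$, \eqref{eq:sector} gives $\cos(3\pi/8)\,\kappa_{|z|}\|x_z\|_1\le\|x\|_1$. Also $|1+z|\ge\cos(3\pi/8)(1+|z|)$ there. So $\|F(z)\|_1\le7\|x\|_1$ throughout the sector. The three lines theorem in the variable $\log z$ now gives
\[
\|F(\ii)\|_1\le\big(C_A\|Y(\ii)x\|_1^\eta\|x\|_1^{1-\eta}\big)^{1/3}\big(7\|x\|_1\big)^{2/3}.
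\]
Finally, $x_\ii=x$ and $I-\Pi(\ii)=(I-\Pi(\ii))(I-\Pi(1))$, so $\|(I-\Pi(\ii))x\|_1\le2\|F(\ii)\|_1$.
\end{proof}

Propositions~\ref{prop:transfer}, \ref{prop:smooth} and~\ref{prop:approx} combine to give the following.

\begin{theorem}\label{thm:nu}
Let $N\omega<1$, let \eqref{eq:approx} hold, and let $A$ be accretive. Then, for all $\nu\ge1$ and $\Delta t>0$,
\[
\tn{\mathbf S^\nu}\le C\log(\nu+2),\qquad\tn{(I-\boldsymbol\Pi)\mathbf S^\nu}\le C\nu^{-\eta/12}\log(\nu+2),
\]
where $C$ depends only on $N$, $\omega$, $C_A$ and $\eta$.
\end{theorem}

\subsection{On the conditioning of the Butcher matrix}\label{sec:butcher}
One may prefer the norm $\|\cdot\|_{G\otimes(M+\Delta tK)}$, which does not involve $A^{1/2}$. For the two main collocation families, changing to this norm costs a factor linear in $s$, in place of the eigenvector condition number.

\begin{proposition}\label{prop:butcher}
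For the $s$-stage Gauss--Legendre and RadauIIA methods, with $G$ the diagonal matrix of weights, $\|A^{1/2}\|_G\le C$ and $\|A^{-1/2}\|_G\le Cs$. Consequently, every operator $\mathbf F$ on stage vectors satisfies
\[
\|\mathbf F\|_{G\otimes(M+\Delta tK)}\le Cs\,\tn{\mathbf F}.
\]
The constants are absolute.
\end{proposition}
\begin{proof}
Identify $\mathbb C^s$ with the polynomials of degree less than $s$ through their nodal values. The quadrature is exact to degree $2s-2$, so $\|\cdot\|_G$ becomes the norm of $L^2(0,1)$. Let $P_j$ be the shifted Legendre polynomials. Put $\pi_s=P_s$ for Gauss--Legendre and $\pi_s=P_s-P_{s-1}$ for RadauIIA.

The polynomial $v=Ak$ interpolates $u(t)=\int_0^tk$ at the zeros of $\pi_s$, so $u=v+\theta\pi_s$ for a scalar $\theta$. By orthogonality, $|\theta|\|P_s\|_{L^2}\le\|u\|_{L^2}\le\|k\|_{L^2}$, and $\|\pi_s\|_{L^2}\le2\|P_s\|_{L^2}$. Thus $\|A\|_G\le3$. Since $u(0)=0$ and $|\pi_s(0)|\ge1$, we also have $|\theta|\le|v(0)|\le s\|v\|_{L^2}$. Now $k=v'+\theta\pi_s'$, where $\|v'\|_{L^2}\le Cs^2\|v\|_{L^2}$ and $\|P_j'\|_{L^2}^2=2j(j+1)$. Hence $\|A^{-1}\|_G\le Cs^2$.

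For $X=A$ or $X=A^{-1}$, accretivity gives $\|X(t+X)^{-1}\|_G\le\min\{1,\|X\|_G/t\}$ for $t>0$. The formula $X^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}X(t+X)^{-1}dt$ then gives $\|X^{1/2}\|_G\le\frac4\pi\|X\|_G^{1/2}$. The last claim follows by comparing the two vector norms.
\end{proof}

\section{Monolithic multigrid}\label{sec:mg}
Let $V_0\subset V_1\subset\dots\subset V_L=V_h$ with $L\ge1$. Each level $\ell\ge1$ has patch spaces satisfying \eqref{eq:overlap} with a common $N$. These define $\tilde V_\ell$, $J_\ell$, $Y_\ell$ and $S_\ell$ as before, and $\Pi_\ell$ denotes the Galerkin projection onto $V_\ell$. With $\nu$ pre-smoothing steps, $\nu'$ post-smoothing steps and $\gamma$ recursive calls, the iteration matrices are
\begin{equation}\label{eq:mg}
T_0=0,\qquad T_\ell=S_\ell^{\nu'}\big(I-\Pi_{\ell-1}+T_{\ell-1}^\gamma\Pi_{\ell-1}\big)S_\ell^\nu .
\end{equation}
The monolithic cycle is $\mathbf T_\ell=T_\ell(\Delta tA)$.

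\subsection{The W-cycle}
\begin{theorem}\label{thm:W}
Let $N\omega<1$, and let \eqref{eq:approx} hold for each pair $V_{\ell-1}\subset V_\ell$ with common $C_A$ and $\eta$. There are $\nu_0$ and $C$, depending only on $N$, $\omega$, $C_A$ and $\eta$, such that the W-cycle $(\gamma=2)$ with $\nu\ge\nu_0$ and $0\le\nu'\le\nu$ satisfies
\[
\tn{\mathbf T_L}\le C\nu^{-\eta/12}\log^2(\nu+2)\le\tfrac14
\]
for every $L$, every accretive $A$ and every $\Delta t>0$.
\end{theorem}
\begin{proof}
By \eqref{eq:basic} and Proposition~\ref{prop:transfer}, $\tn{\boldsymbol\Pi_{\ell-1}}\le2$. Theorem~\ref{thm:nu} and \eqref{eq:mg} therefore give the usual recursion~\cite{Hackbusch}
\begin{equation}\label{eq:rec}
\tn{\mathbf T_\ell}\le\epsilon_\nu+\Gamma_\nu\tn{\mathbf T_{\ell-1}}^2,\qquad\epsilon_\nu=C\nu^{-\eta/12}\log^2(\nu+2),\quad\Gamma_\nu=C\log^2(\nu+2).
\end{equation}
Choose $\nu_0$ so that $\epsilon_\nu\le1/8$ and $16\epsilon_\nu\Gamma_\nu\le1$ for all $\nu\ge\nu_0$. Induction gives $\tn{\mathbf T_\ell}\le2\epsilon_\nu$.
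\end{proof}

\subsection{The V-cycle}
Now take $\gamma=\nu=\nu'=1$. Equation \eqref{eq:YPi} defines $Y_\ell$, $S_\ell$ and $\Pi_\ell$ on all of $V_L$. Since $Y_k\Pi_\ell=Y_k$ for $k\le\ell$, the recursion \eqref{eq:mg} takes the product form
\[
T_L=S_L\cdots S_1(I-\Pi_0)S_1\cdots S_L .
\]
We use the customary ingredients of subspace correction theory~\cite{Xu}, again for real time steps only. Let $h_\ell=2^{-\ell}h_0$, and suppose that the following hold with a constant $C_0$.
\begin{enumerate}
\item[(V1)] For $\tau>0$ and $0\le j<L$, each $x\in V_L$ can be written as $x=v+\sum_{\ell>j}J_\ell y_\ell$ with $v\in V_j$ and $\|v\|_\tau^2+\sum_{\ell>j}\|y_\ell\|_\tau^2\le C_0\|x\|_\tau^2$.
\item[(V2)] Each $v\in V_\ell$ satisfies $|v|_a\le C_0h_\ell^{-1}|v|_m$. If $\ell\ge1$, then $v=J_\ell y$ for some $y$ with $|y|_m\le C_0|v|_m$.
\item[(V3)] If $j<\ell$, $\tau\ge h_j^2$, $u\in V_j$ and $y\in\tilde V_\ell$, then
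\[
|m(u,J_\ell y)|+\tau|a(u,J_\ell y)|\le C_0\,2^{-(\ell-j)/2}\|u\|_\tau\|y\|_\tau .
\]
\end{enumerate}

\begin{theorem}\label{thm:V}
Assume (V1)--(V3). There are positive constants $\omega_0$, $c$ and $C$, depending only on $N$ and $C_0$, such that the V-cycle with one pre- and one post-smoothing step and $0<\omega\le\omega_0$ satisfies
\[
\rho(\mathbf T_L)\le1-c\omega,\qquad\tn{\mathbf T_L^n}\le C\omega^{-1}(1-c\omega)^n\quad(n\ge1)
\]
for every $L$, every accretive $A$ and every $\Delta t>0$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:transfer}, it suffices to bound $\|T_L^n\|$ for $z=\ii\tau$. All constants below depend only on $N$ and $C_0$, and $\omega$ is small. Put $\Lambda=\log(1/\omega)$ and $r_\ell=\sqrt\tau/h_\ell$. We split the hierarchy at a level $j$.
\begin{itemize}
\item Case I: $r_0>\omega^2$. Take $j=0$.
\item Case II: $r_0\le\omega^2$. Take the largest $j\le L-1$ with $r_j\le\omega^2$.
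\end{itemize}
Then $T_L=F_2EF_1$, where
\[
F_1=S_{j+1}\cdots S_L,\qquad F_2=S_L\cdots S_{j+1},\qquad E=S_j\cdots S_1(I-\Pi_0)S_1\cdots S_j .
\]

\emph{Step 1: the levels above $j$ act almost additively.}
Let $j_*$ be the first level above $j$ with $r_{j_*}\ge1$, or $j_*=L$ if there is none. Then $j_*-j\le C\Lambda$. Write $\ell'=\max\{\ell,j_*\}$. For $k,\ell>j$,
\[
|m(J_ky,J_\ell y')|+\tau|a(J_ky,J_\ell y')|\le C\,2^{-|k'-\ell'|/2}\|y\|\,\|y'\| .
\]
This follows from \eqref{eq:overlap} if $k'=\ell'$, and otherwise from (V3) with the coarser index $\min\{k',\ell'\}$. The symmetric matrix $(2^{-|k'-\ell'|/2})$ has row sums at most $C\Lambda$.

Define $\mathcal J(y_\ell)_{\ell>j}=\sum_{\ell>j}J_\ell y_\ell$ and $\mathcal Yx=(Y_\ell x)_{\ell>j}$. By the row sum bound and \eqref{eq:sector}, both have norm at most $C\Lambda^{1/2}$. For the same reason, both strictly triangular parts of the block matrix $(Y_kJ_\ell)_{k,\ell>j}$ have norm at most $C\Lambda$. Each of $F_1$ and $F_2$ equals $I-\omega\mathcal J(I+\omega\mathcal L)^{-1}\mathcal Y$, where $\mathcal L$ is one of these triangular parts. Hence
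\begin{equation}\label{eq:F}
F_1,\,F_2=I-\omega\mathcal J\mathcal Y+O(\omega^2\Lambda^2).
\end{equation}

\emph{Step 2: the levels up to $j$.}
We claim that $E=I-D+O(\omega^2)$ for an operator $D$ with $\|D\|\le\sqrt2$ and
\begin{equation}\label{eq:D}
b(u,Du)=b(Du,Du)+p(u)+O(\omega^2)\|u\|^2,\qquad p(u)\ge0 .
\end{equation}
In Case I, take $D=\Pi_0$ and $p=0$. In Case II, for $1\le\ell\le j$ we have
\[
b\big((Y_\ell(\ii\tau)-Y_\ell(\tau))u,y\big)=(\ii-1)\tau\big(a(u,J_\ell y)-a(Y_\ell(\tau)u,y)\big).
\]
By (V2), the right side is at most $Cr_\ell\|u\|\|y\|$ in modulus. So $\|S_\ell(\ii\tau)-S_\ell(\tau)\|\le Cr_\ell$, and likewise $\|\Pi_0(\ii\tau)-\Pi_0(\tau)\|\le Cr_0$. The factors of $E(\tau)$ are contractions and $\sum_{\ell\le j}r_\ell\le2\omega^2$. Therefore $\|E(\ii\tau)-E(\tau)\|\le C\omega^2$.

Take $D=I-E(\tau)$. In the inner product $b_\tau$, it is self-adjoint with $0\le D\le I$, so $p(u):=b_\tau(u,Du)-\|Du\|^2\ge0$. Its range lies in $V_j$, so $\sqrt\tau|Du|_a\le C\omega^2\|u\|$ by (V2). Replacing $b_\tau$ by $b$ thus gives \eqref{eq:D}.

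\emph{Step 3: approximate eigenvectors.}
Put $T'=EF_1F_2$. By the first two steps,
\[
T'=(I-D)(I-2\omega\mathcal J\mathcal Y)+O(\omega^2\Lambda^2).
\]
Let $\|x\|=1$ and $|x|_a>0$, and suppose that $f=(\lambda-T')x$ satisfies $\|f\|\le\omega$. With the notation of Lemma~\ref{lem:match}, put
\[
\mu=1-\lambda,\qquad w=2\omega\mathcal J\mathcal Yx,\qquad d=D(x-w),\qquad\Sigma=[\mathcal Yx],\qquad\vartheta=\omega^2\Lambda^2+\|f\| .
\]
Then $\mu x=w+d+O(\vartheta)$ and $\|w\|\le C\omega\Lambda$, so $d=\mu x+O(\omega\Lambda)$. We have
\[
b(x,w)=2\omega\, b(\mathcal Yx,\mathcal Yx),\qquad b(x,d)=b(x-w,d)+b(w,d).
\]
Divide $b(x,\mu x)$ by $b(x,x)$, take real parts, and use \eqref{eq:D} with $u=x-w$. Since $\re(1/b(x,x))\ge0$,
\[
\re\mu\ge2\omega\Sigma^2+[d]^2-C\omega\Lambda|\mu|-C\vartheta .
\]
By \eqref{eq:bracket}, $[d]\ge|\mu|-C\omega\Lambda$. Young's inequality then gives $\re\mu\ge2\omega\Sigma^2+\frac34|\mu|^2-C\vartheta$, and therefore
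\begin{equation}\label{eq:lam}
|\lambda|^2\le1-4\omega\Sigma^2-\tfrac12|\mu|^2+C\vartheta .
\end{equation}

\emph{Step 4: $\Sigma$ and $\mu$ cannot both be small.}
Apply (V1) at the real time step $\sigma$. It gives $x=v+\mathcal Jy$ with $v\in V_j$ and $\|v\|_\sigma+\|y\|_\sigma\le C\|x\|_\sigma$. By \eqref{eq:match},
\[
|b(x,\mathcal Jy)|=|b(\mathcal Yx,y)|\le C\Sigma .
\]
In Case I, \eqref{eq:match} also gives $|b(x,v)|=|b(Dx,v)|\le C[Dx]\le C(|\mu|+\omega\Lambda)$.

In Case II, use (V2) on level $j+1$ to write $v=J_{j+1}y'$. Then $|y'|_m\le C\|x\|_\sigma\le C|x|_m$ and $\sqrt\tau|y'|_a\le Cr_{j+1}\le C\omega^2$. By \eqref{eq:bracket},
\[
|b(x,v)|=|b(Y_{j+1}x,y')|\le C|x|_m|Y_{j+1}x|_m+C\omega^2\le C\Sigma+C\omega^2 .
\]
In both cases $2^{-1/2}\le|b(x,x)|\le C(\Sigma+|\mu|+\omega\Lambda)$. For small $\omega$, this forces $\Sigma^2+|\mu|^2\ge c$ with a constant $c\in(0,1]$.

\emph{Step 5: conclusion.}
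For $\omega\le1/8$, \eqref{eq:lam} now reads $|\lambda|^2\le1-4c\omega+C\omega^2\Lambda^2+C\|f\|$. If $|\lambda|\ge1-c\omega$ and $C\omega\Lambda^2\le c$, it follows that $C\|f\|\ge c\omega$. A bound of this form also holds when $\|f\|>\omega$. The vectors with $|x|_a>0$ are dense, so
\[
\|(\lambda-T')^{-1}\|\le C/\omega\qquad(|\lambda|\ge1-c\omega).
\]
Cauchy's formula gives $\|(T')^{n-1}\|\le C\omega^{-1}(1-c\omega)^n$. Since $T_L^n=F_2(T')^{n-1}EF_1$ and the outer factors are bounded, the proof is complete.
\end{proof}

\subsection{Stage-dependent Jacobians}
Newton's method for a nonlinear problem produces a different stiffness matrix at each stage. The system matrix is then
\begin{equation}\label{eq:Bp}
\mathbf B'=\mathbf B+\Delta t\,\diag(K_1',\dots,K_s')\,(A\otimes I),
\end{equation}
where the $K_i'$ represent possibly nonsymmetric forms $a_i'$. In general $\mathbf B'$ does not decouple, and \eqref{eq:kirby} says nothing about it. A norm estimate, however, survives small perturbations.

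\begin{corollary}\label{cor:newton}
Assume the hypotheses of Theorem~\ref{thm:W}, and fix $\nu\ge\nu_0$ and $0\le\nu'\le\nu$. Let $A$ be invertible and accretive with a diagonal $G$, and put $\varkappa=\max\{1,\|A^{1/2}\|_G\}$. Suppose that
\[
\Delta t\,|a_i'(u,v)|\le\varepsilon\|u\|_{\Delta t}\|v\|_{\Delta t}\qquad(u,v\in V_h,\ 1\le i\le s).
\]
There is an $\varepsilon_0>0$, depending only on $N$, $\omega$, $C_A$, $\eta$ and $\nu$, with the following property. If $\varepsilon\varkappa^2\le\varepsilon_0$, then the W-cycle for $\mathbf B'$, with Galerkin patch and coarse problems, is well defined and contracts by a factor at most $\frac12$ in the norm $\tn{\mathbf k}'=\tn{(A^{1/2}\otimes I)\mathbf k}$.
\end{corollary}
\begin{proof}
The matrix $A^{1/2}\otimes I$ commutes with every $F(\Delta tA)$, so all earlier operator bounds hold in $\tn{\cdot}'$.

Work on any one of the spaces $V_\ell$ or $\tilde V_\ell$, and write $(\mathbf B'-\mathbf B)\mathbf k=(I\otimes B_{\Delta t})\mathbf r$. Applying the hypothesis stage by stage gives
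\[
\|\mathbf r\|_{G\otimes B_{\Delta t}}\le\varepsilon\|(A\otimes I)\mathbf k\|_{G\otimes B_{\Delta t}}\le\varepsilon\varkappa\tn{\mathbf k}' .
\]
Let $\mathbf g$ have the two components $(A^{1/2}\otimes M^{1/2})\mathbf r$ and $\sqrt{\Delta t}\,(I\otimes K^{1/2})\mathbf r$. With $\Psi$ as in the proof of Proposition~\ref{prop:transfer}, we have $(A^{1/2}\otimes B_{\Delta t})\mathbf r=(\Psi^T)(\Delta tA)\,\mathbf g$. That proof, with $F=I$, bounds $(\Psi B_z^{-1}\Psi^T)(\Delta tA)$ by $\sqrt2$. Hence
\[
\tn{\mathbf B^{-1}(\mathbf B'-\mathbf B)\mathbf k}'\le\sqrt2\,\|\mathbf g\|_{G\otimes I}\le\sqrt2\,\varepsilon\varkappa^2\tn{\mathbf k}' .
\]
So on each space $\mathbf B'=\mathbf B(I+\mathbf X)$ with $\tn{\mathbf X}'\le\sqrt2\,\varepsilon_0$. The perturbed patch and coarse solves are
\[
(I+\tilde{\mathbf X}_\ell)^{-1}Y_\ell(\Delta tA)(I+\mathbf X_\ell)\qquad\text{and}\qquad(I+\mathbf X_{\ell-1})^{-1}\boldsymbol\Pi_{\ell-1}(I+\mathbf X_\ell).
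\]
By \eqref{eq:basic} and Proposition~\ref{prop:transfer}, they differ from the unperturbed ones by $O(\varepsilon_0)$, and so do the smoothers. For small $\varepsilon_0$, the recursion \eqref{eq:rec} therefore holds with $2\epsilon_\nu$ and $2\Gamma_\nu$. Induction bounds the perturbed cycle by $4\epsilon_\nu\le\frac12$.
\end{proof}

\section{Applications}\label{sec:apps}
Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Take nested, shape-regular, quasi-uniform tetrahedral meshes, obtained by uniform refinement, with sizes comparable to $h_\ell=2^{-\ell}h_0$. We consider
\[
m(u,v)=(u,v),\qquad a(u,v)=(\mathrm du,\mathrm dv),\qquad \mathrm d\in\{\nabla,\ \nabla\times,\ \nabla\cdot\},
\]
with Lagrange, first-kind N\'ed\'elec or Raviart--Thomas elements of a fixed degree. For each vertex, including those on the boundary, the patch space consists of the members of $V_\ell$ supported in the star of that vertex. Each cell lies in four stars, so $N=4$. In this section, constants depend only on $\Omega$, the degree and the mesh regularity.

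\begin{lemma}\label{lem:fe}
In all three cases, (V2) and (V3) hold.
\end{lemma}
\begin{proof}
Property (V2) consists of the inverse inequality and the $L^2$-stability of the local basis, each member of which is supported in a star.

For (V3), put $\theta=h_\ell/h_j$. Call a star of level $\ell$ \emph{regular} if its closure lies in the interior of a cell of level $j$. The other stars lie within distance $Ch_\ell$ of the faces of level $j$, so they fill at most a fraction $C\theta$ of each coarse cell. Since $u$ and $\mathrm du$ are polynomials on coarse cells, these stars contribute at most $C\theta^{1/2}\|u\|_\tau\|y\|_\tau$ to the left side of (V3).

On each regular star, split $u$ and $\mathrm du$ into their mean values and remainders. By the inverse inequality on coarse cells, the remainders contribute at most $C\theta\|u\|_\tau\|y\|_\tau$. Integration by parts against constant and affine fields gives
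\[
\int\mathrm dy_p=0,\qquad\Big|\int y_p\Big|\le Ch_\ell\int|\mathrm dy_p| .
\]
So the means contribute nothing to $a(u,J_\ell y)$, and at most $Ch_\ell|u|_m|y|_a$ to $m(u,J_\ell y)$. Since $h_\ell\le\theta\sqrt\tau$, this is at most $C\theta\|u\|_\tau\|y\|_\tau$.
\end{proof}

The remaining hypotheses all follow from one splitting property, required for every $\tau>0$ and $\ell\ge1$:
\begin{equation}\label{eq:afw}
\text{each $e\in V_\ell$ that is $b_\tau$-orthogonal to $V_{\ell-1}$ equals $J_\ell y$ for some $y$ with $\|y\|_\tau\le C\|e\|_\tau$.}
\end{equation}
Indeed, applying \eqref{eq:afw} to the orthogonal pieces $(\Pi_\ell(\tau)-\Pi_{\ell-1}(\tau))x$ gives (V1). Then (V1) with $j=L-1$ and Lemma~\ref{lem:real} give $\delta\le1-\omega/C_0$. Finally, for $x\in V_\ell$ and $e=(I-\Pi_{\ell-1}(\tau))x$,
\[
\|e\|_\tau^2=b_\tau(x,J_\ell y)=b_\tau(Y_\ell(\tau)x,y)\le C\|Y_\ell(\tau)x\|_\tau\|e\|_\tau ,
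\]
which is \eqref{eq:approx} with $\eta=1$.

\subsection{Heat equation}
Take $\mathrm d=\nabla$ with homogeneous Dirichlet conditions.

\begin{corollary}
For the heat equation, Theorem~\ref{thm:main} with $\omega<\frac14$ and $\delta\le1-\omega/C_0$, and Theorem~\ref{thm:V} with $\omega\le\omega_0$, apply on every Lipschitz polyhedron. If $\Omega$ is convex, Theorem~\ref{thm:W} applies with $\omega<\frac14$ and $\eta=1$. All constants are independent of $L$, $\Delta t$, $s$ and the accretive matrix $A$.
\end{corollary}
\begin{proof}
Let $Q_\ell$ be the $L^2$-projection onto $V_\ell$. We use the standard estimate~\cite{Oswald,Xu}
\[
|Q_jx|_a^2+\sum_{\ell\ge1}h_\ell^{-2}|(Q_\ell-Q_{\ell-1})x|_m^2\le C|x|_a^2\qquad(x\in H_0^1(\Omega)).
\]
Take $v=Q_jx$ and split each $(Q_\ell-Q_{\ell-1})x$ as in (V2). Then
\[
\|y_\ell\|_\tau^2\le C(1+\tau h_\ell^{-2})|(Q_\ell-Q_{\ell-1})x|_m^2 .
\]
Summing and using $L^2$-orthogonality gives (V1), and with it the bound on $\delta$.

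Now let $\Omega$ be convex, and let $e$ be as in \eqref{eq:afw}. By (V2), it suffices to show that $(1+\tau h_\ell^{-2})|e|_m^2\le C\|e\|_\tau^2$. This is clear if $\tau\le h_\ell^2$. Otherwise, solve $\phi-\tau\Delta\phi=e$ in $H_0^1(\Omega)$, so that $\tau|\phi|_{H^2}\le C|e|_m$. With $\phi_I\in V_{\ell-1}$ the linear interpolant of $\phi$,
\[
|e|_m^2=b_\tau(e,\phi-\phi_I)\le C\|e\|_\tau\sqrt\tau\,h_\ell|\phi|_{H^2}\le Ch_\ell\tau^{-1/2}\|e\|_\tau|e|_m .\qedhere
\]
\end{proof}

Consider also $u_t-\Delta u=g(u,\nabla u)$ on a convex polyhedron, where $g$ has bounded continuous first derivatives. Its Newton systems have the form \eqref{eq:Bp}, with $\varepsilon\le C_g\sqrt{\Delta t}$ for $\Delta t\le1$. For Gauss--Legendre and RadauIIA methods, $\varkappa$ is bounded by Proposition~\ref{prop:butcher}. Corollary~\ref{cor:newton} thus applies to every Newton step once $\Delta t$ is below a threshold independent of $L$ and $s$.

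\subsection{Eddy current and grad-div diffusion}
Take $\mathrm d=\nabla\times$ or $\mathrm d=\nabla\cdot$ with natural boundary conditions. Here $a$ has a large kernel, so the mass term cannot be treated as a small perturbation of the stiffness term, however fine the mesh. For convex $\Omega$, Arnold, Falk and Winther~\cite{AFW} prove \eqref{eq:afw} for vertex patches, uniformly in the mesh size and in the weights of the two terms of the inner product. This is the main step in their analysis of the real V-cycle. With Lemma~\ref{lem:fe}, it gives the following.

\begin{corollary}
Let $\Omega$ be convex. For the eddy current and grad-div problems, Theorem~\ref{thm:main} applies with $\omega<\frac14$ and $\delta\le1-\omega/C_0$. Theorem~\ref{thm:W} applies with $\omega<\frac14$ and $\eta=1$, and Theorem~\ref{thm:V} applies with $\omega\le\omega_0$. All constants are independent of $L$, $\Delta t$, $s$ and the accretive matrix $A$.
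\end{corollary}

\section{Conclusions}\label{sec:conc}
For symmetric parabolic problems and additive Schwarz smoothing with $N\omega<1$, uniform two-grid convergence for backward Euler implies uniform monolithic two-grid convergence for every accretive Runge--Kutta method. The rate is explicit, and the error bound does not depend on the number of stages. The bounds on $\tn{\mathbf T^n}$ also control the preconditioned residuals of left-preconditioned GMRES in the corresponding inner product.

Several questions remain. Our W-cycle theorem needs sufficiently many smoothing steps, and we do not claim that its exponent is optimal. Our V-cycle theorem needs a damping threshold that may be well below $1/N$. Chebyshev-accelerated and multiplicative smoothers are not covered. Neither are saddle point problems such as the Stokes example of~\cite{Kirby}, since our estimates rely on the positivity of $m$ and $a$.

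\end{document}
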